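# Learning the Output Law of Every Nondegenerate Autonomous Linear Gaussian System From Few Trajectories in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn an autonomous, partially measured linear system with Gaussian noise and a Gaussian initial state from $N$ independent output trajectories of length $T$. Known guarantees for efficient algorithms deteriorate with the instability of the system, the memory of its Kalman filter, or the conditioning of its realization. We show that none of these limits the learning of the output distribution. Consider any system of order at most $n$, with $m$ outputs, whose output trajectory has a nonsingular covariance matrix. Let $\Delta=n^5m^7\log^7(8nmTN/\delta)$. Once $N$ exceeds a constant multiple of $\Delta$, our algorithm returns, with probability $1-\delta$, a Gaussian model of the entire trajectory with Kullback–Leibler error $\mathcal O(\Delta/N)$. The constants are universal. In the real-number model, the running time is polynomial in $n,m,T,N,\log(1/\delta)$ and the logarithm of a given bound on the norms involved. The returned model need not have order $n$. As a consequence, the time-varying Kalman predictor is learned with normalized squared error $\mathcal O(\Delta/(NT))$ per step, even for unstable systems. We also treat trajectories of unequal lengths, and show that a factor $\log T$ is unavoidable.

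## I. Introduction

Many systems can be observed but not excited, and can be restarted but not run until they settle. The data then consist of several transients driven by noise alone. Finite sample results for multiple trajectories were developed for systems with inputs in [1], [2], and for a single trajectory without inputs, with the Kalman filter in steady state, in [3]. Xin, Chiu and Sundaram [4] dispensed with both the inputs and the steady state. They estimate the matrix that maps past outputs to predicted future outputs at the rate $N^{-1/2}$, for stable and unstable systems with a zero-mean initial state. For a nonzero mean they require spectral radius at most one, and lose logarithmic factors. They ask how the trajectory length affects the error, and how to use trajectories of varying lengths.

In that analysis, length is a liability. The regression has of order $T^2$ unknowns when a trajectory is cut in the middle, and the constants grow exponentially with $T$ if the system is unstable. One can keep only a short window, recover the system matrices, and extrapolate. The bounds then involve the inverse of a Hankel singular value, which can be superpolynomially small in the order [5]. A short window can also miss what matters over a long horizon. For example, an undamped mode of amplitude $T^{-1/2}$ is almost invisible in a short window, yet it changes the law of the trajectory by a constant.

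This leads to a basic question. *How many trajectories does an efficient algorithm need in order to learn the behavior of an arbitrary system over the whole observed horizon?*

When the state is measured, least squares uses all $NT$ samples without any stability assumption [6]. For a hidden state, there are general statistical tools based on maximum likelihood [7] and minimum distance estimation [8], but they require a nonconvex search over the system parameters. The efficient methods that we know need more structure. The method of [9] uses inputs and quantitative observability and controllability. The regret bounds of [10], [11] concern non-explosive systems and depend on the stability margin of the Kalman filter. The paper [12] avoids this margin when the filter has real eigenvalues. The paper [13] allows explosive modes in a noise-free system whose outputs are kept bounded by its inputs. Following work of Juditsky and Nemirovski, the paper [14] denoises a solution of an arbitrary unknown recurrence at a nearly optimal rate. This is the closest result in spirit, and corresponds to a scalar output with no process noise. For hidden Markov models, learning without conditioning assumptions is as hard as learning noisy parities [15].

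### A. Contributions

Throughout, the noise and the initial state are Gaussian, a bound $n$ on the order is known, and the output trajectory has a nonsingular covariance matrix.

- We learn the law of the entire trajectory with Kullback–Leibler (KL) error $\mathcal O(\Delta/N)$ whenever $N\gtrsim\Delta$, where $\Delta=n^5m^7\log^7(8nmTN/\delta)$ (Theorem 1). The bound contains no other property of the system. The algorithm runs in polynomial time in the real-number model, and a known bound on the norms involved enters only the running time, through its logarithm. To our knowledge, no polynomial time algorithm with such a guarantee was known, even for scalar outputs.
- We deduce the same bound for the cumulative error in learning the time-varying Kalman predictor, and for the normalized error in the regression matrix of [4] (Corollary 1). We extend the prediction bound to unequal deterministic lengths (Corollary 2).
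- For $n\ge2$ and $T\ge2000n$, every estimator has worst-case KL error at least of order $\min\{1,n\log(T/n)/N\}$ (Theorem 2). The dependence on $N$ and $T$ is therefore optimal up to logarithmic factors. We do not claim that the exponents of $n$ and $m$ are optimal.

The algorithm returns a distribution and not the system matrices, which need not be identifiable in this generality.

Several ingredients are borrowed. The Fourier transform of a transient is a rational function [16], and removing it with local polynomials is the idea of [17]. We combine Whittle's likelihood [18] with a selection rule of Lepski's type [19], and build wavelets as in [20]. Greedy selection by conditional variances is used in [21], and preconditioning along a decreasing sequence of ridge terms in [22]. The main new step is to fit convex local models to both the covariance and its inverse. Together, the two fits give coordinates in which the trajectory is nearly white noise outside a small set, however large or small the eigenvalues of its covariance are.

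## II. Mathematical notation and terminology

The conjugate transpose is denoted by $*$, the spectral norm by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\rm F}$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$.

For $X\succ0$, let $\phi(X)=\operatorname{tr}(X-I)-\log\det X\ge0$. The spectrum of $X$ lies in $[1/10,4]$ if $\phi(X)\le1$, and in $[1/2,2]$ if $\phi(X)\le1/8$. If it lies in $[1/20,8]$, then
$$\phi(X)\asymp\|X-I\|_{\rm F}^2\asymp\operatorname{tr}(X+X^{-1}-2I).\tag{1}$$
For circular complex Gaussian laws,
$$\mathrm{KL}\big(\mathcal{CN}(a,\Gamma)\,\|\,\mathcal{CN}(\hat a,\hat\Gamma)\big)=\phi(\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2})+\|\hat\Gamma^{-1/2}(a-\hat a)\|^2.\tag{2}$$
For real Gaussian laws the right side is halved.

Let $\mathcal T_r$ be the space of functions $\sum_{|l|\le r}c_lz^l$ on the unit circle. A sequence of vectors or matrices, indexed by points of the circle, is *in* $\mathcal T_r$ if each entry is the restriction of such a function. A sequence of $m\times m$ matrices is identified with a block diagonal matrix, extended by zero when necessary.

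## III. Problem formulation

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\tag{3}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The variables $x_0\sim\mathcal N(\mu,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent. All of $A,C,Q,R,\mu,\Sigma_0$ are unknown, and $Q,R,\Sigma_0$ may be singular. Systems of smaller order are included by padding with zeros. Let $P=\mathcal N(\bar y,\Sigma)$ be the law of $(y_0,\dots,y_{T-1})\in\mathbb R^{mT}$.

**Assumption 1.** The matrix $\Sigma$ is nonsingular, and we know a number $\kappa\ge1$ that bounds the norms of $A,C,Q,R,\bar y,\Sigma$ and $\Sigma^{-1}$.

Nonsingularity holds, for example, whenever $R\succ0$. The number $\kappa$ will affect only the running time, through $\log\kappa$. If $A,C,Q,R,R^{-1},\mu,\Sigma_0$ have norms at most $\kappa_0\ge2$, one can take $\log\kappa\lesssim T\log\kappa_0$. Correlation between $w_k$ and $v_k$ is covered by appending $v_k$ to the state, which raises the order to $n+m$.

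Given $N$ independent samples from $P$ and $\delta\in(0,1)$, we want a Gaussian law $\hat P$ for which $\mathrm{KL}(P\|\hat P)$ is small with probability $1-\delta$. This error is not divided by $T$.

## IV. Frequency domain identification technique

We use the following parameters, where $c_1\ge1$ is a sufficiently large universal constant:
$$L=\log\frac{8nmTN}{\delta},\qquad \Delta=n^5m^7L^7,\qquad \alpha=\frac1{mTN},\qquad B=(\kappa e^L)^{4n},$$
$$K=9n+\lceil\log_2(6/\alpha)\rceil,\quad s=1+27n(m+1)\lceil\log_2T\rceil,\quad t_0=10^{-4},\quad t_1=\frac{c_1n^2m^4L^2}{N}.$$
Note that $K\lesssim nL$ and $s\lesssim nmL$.

Group the trajectories into pairs $(y,y')$ and replace each pair by $(y+\mathrm iy')/\sqrt2$. This gives $\lfloor N/2\rfloor$ trajectories of (3) with circular complex noise and the same covariances. Draw $\theta$ uniformly from $[0,2\pi/T)$, and transform each complex trajectory by the unitary map
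$$Y_j=\frac1{\sqrt T}\sum_{k=0}^{T-1}z_j^{-k}y_k,\qquad z_j=e^{\mathrm i(\theta+2\pi j/T)},\quad 0\le j<T.$$
Stack the $Y_j$ into $Y\in\mathbb C^{mT}$, and let $\bar Y=\mathbb EY$. For $\sigma\ge0$ define
$$\Omega_\sigma=\operatorname{Cov}(Y)+\sigma^2I,\qquad M_\sigma=\Omega_\sigma+\bar Y\bar Y^*,\qquad P_\sigma=\mathcal{CN}(\bar Y,\Omega_\sigma).$$
Thus $P_\sigma$ is the law of $Y$ when $R$ is replaced by $R+\sigma^2I$. Define $\tilde M_\sigma$ and $\tilde P_\sigma$ in the same way from the mean and covariance of the empirical distribution.

Form a binary tree by repeatedly splitting $\{0,\dots,T-1\}$ into two intervals whose sizes differ by at most one. Its intervals are called *nodes*. A *partition* is a collection of nodes, called *cells*, obtained from the root by successive splits. The *border* $\partial\mathcal I$ of a node consists of its first $8K+1$ and last $8K+1$ indices, or all of them if the node is short. The remaining indices form its *interior*.

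Let $\Pi_{\mathcal I}$ be the orthogonal projection onto the vectors supported on $\mathcal I$ that are orthogonal to all sequences in $\mathcal T_{2K}$. Its diagonal blocks have the form $\pi_{\mathcal I,j}I_m$, with $\pi_{\mathcal I,j}\in[0,1]$.

### A. Local whitening

Fix an orientation, lower or upper. Let $\mathcal F_{\mathcal I}$ be the set of sequences $(F_j)_{j\in\mathcal I}$ in $\mathcal T_K$ such that each $F_j$ is an $m\times m$ triangular matrix of this orientation, has real diagonal entries at least $1/B$, and satisfies $\|F_j\|_{\rm F}\le B$. This set is convex and compact. Given $\hat M\succeq0$, define the convex loss
$$\hat\ell_{\mathcal I}(F)=\operatorname{tr}(\Pi_{\mathcal I}F\hat MF^*)-2\sum_{j\in\mathcal I}\pi_{\mathcal I,j}\log\det F_j.\tag{4}$$
The projection acts after $F$. This allows $F$ to cancel the denominator of a transient, which the projection then removes exactly, whatever its size.

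**Algorithm 1** (Local whitening). *Input:* $\hat M$, a tolerance $t$, an orientation.

1. For each node $\mathcal I$ and $F\in\mathcal F_{\mathcal I}$, let $\psi_{\mathcal I}(F)$ be the maximum of $\hat\ell_{\mathcal J}(F)-\min_{\mathcal F_{\mathcal J}}\hat\ell_{\mathcal J}$ over all nodes $\mathcal J\subseteq\mathcal I$.
2. Start at the root. If $\min_{\mathcal F_{\mathcal I}}\psi_{\mathcal I}\le70t$, accept $\mathcal I$ and let $\hat F$ equal a minimizer on $\mathcal I$. Otherwise repeat this step on both children.
3. Return $\hat F=(\hat F_j)_{0\le j<T}$.

Singletons have zero loss and are always accepted.

### B. Greedy completion

Let $\hat F$ and $\hat W$ be two outputs of Algorithm 1. For each node, let $\mathcal V_{\mathcal I}$ be the space of vectors supported on $\mathcal I$ of the form
$$q_1+\hat F^{-*}\hat W^{-1}q_2+e,\qquad q_1\in\mathcal T_{2K},\quad q_2\in\mathcal T_{3K},\quad e\text{ supported on }\partial\mathcal I.\tag{5}$$
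Its dimension is at most $30mK$. If $\mathcal I',\mathcal I''$ are the children of $\mathcal I$, then $\mathcal V_{\mathcal I}\subseteq\mathcal V_{\mathcal I'}\oplus\mathcal V_{\mathcal I''}$. Let $\mathcal B_{\mathcal I}$ be the orthogonal complement of $\mathcal V_{\mathcal I}$ in this sum. By induction on the splits, every partition $\mathcal P$ satisfies
$$\bigoplus_{\mathcal I\in\mathcal P}\mathcal V_{\mathcal I}=\mathcal V_{\rm root}\oplus\bigoplus_{\mathcal I\text{ split in forming }\mathcal P}\mathcal B_{\mathcal I},\tag{6}$$
where the sums are orthogonal. We call $\mathcal V_{\rm root}$ and the spaces $\mathcal B_{\mathcal I}$ *blocks*. There are $T$ blocks, each of dimension at most $60mK$. Taking the partition into singletons shows that they span $\mathbb C^{mT}$.

Choose an orthonormal basis of each block. For a set $S$ of blocks, let $Z_S$ be the corresponding coordinates of $Z=\hat FY$. For disjoint sets $J,S$, define the *gain* under $P_\sigma$ by
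$$\gamma(J|S)=\mathbb E\|Z_J\|^2-\dim Z_J-\log\det\operatorname{Cov}(Z_J|Z_S).\tag{7}$$
Let $\tilde\gamma(J|S)$ be the same quantity under $\tilde P_\sigma$.

**Algorithm 2** (Greedy completion). *Input:* $\tilde P_\sigma,\hat F,\hat W$.

1. Set $S=\emptyset$. Repeat $s$ times, or until no block remains: add to $S$ a set $J$ of one or two new blocks that maximizes $\tilde\gamma(J|S)$.
2. Let $Z_S$ have its law under $\tilde P_\sigma$, and let the other coordinates of $Z$ be independent standard complex Gaussians.
3. Return the law $\hat P_\sigma$ of $\hat F^{-1}Z$.

### C. Continuation in the noise level

The matrix $\hat W$ will be fitted to the inverse covariance. The sample covariance cannot be used for this when $N\ll T$. We therefore use the estimate obtained at a slightly higher noise level. The same data are used in every round.

**Algorithm 3** (Learning the output law). *Input:* the trajectories, $n,\kappa,\delta$.

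1. Set $\sigma^2=\kappa/\alpha$ and $\hat\Theta=\sigma^{-2}I$.
2. Obtain $\hat F$ from Algorithm 1 with input $(\tilde M_\sigma,t_1,\text{lower})$, and $\hat W$ with input $(\hat\Theta,t_0,\text{upper})$.
3. Obtain $\hat P_\sigma$ from Algorithm 2. Replace $\hat\Theta$ by the inverse of its covariance.
4. If $\sigma^2>\alpha/\kappa$, multiply $\sigma^2$ by $1-\alpha$ and go to step 2.
5. Return the image $\hat P$ of $\hat P_\sigma$ under the inverse Fourier transform followed by $\sqrt2\operatorname{Re}(\cdot)$.

## V. Main results

We first show that $M_\sigma$ and $\Omega_\sigma^{-1}$ share a rational structure, and that Algorithm 1 whitens any matrix with this structure. We then show that all but $s$ blocks are nearly white, and that Algorithm 2 finds a comparably good set of blocks.

Until the end of the proof of Theorem 1, we assume $N\ge c_2\Delta$ for a sufficiently large universal constant $c_2$. The values of $\sigma^2$ used by Algorithm 3 lie in $[\alpha/(2\kappa),\kappa/\alpha]$, and we fix one of them.

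For a nonzero eigenvalue $\lambda$ of $A$, the angular distance from $\lambda$ to the grid $\{z_j\}$ is uniform on $[0,\pi/T]$. Each $|z_j-\lambda|$ is at least this distance divided by $\pi$. With probability at least $1-\delta/4$, we thus have $|z_j-\lambda|\ge\delta/(4nT)$ for all $j$ and all eigenvalues. Since $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$, it follows that
$$\|(z_jI-A)^{-1}\|\le(\kappa e^L)^n\quad\text{for all }j.\tag{8}$$
We fix such a $\theta$.

Define
$$H(z)=C(zI-A)^{-1},\qquad D(z)=H(z)QH(z)^*+R+\sigma^2I,\qquad d_0(z)=|\det(zI-A)|^2.$$
We also write $D$ for the block diagonal matrix with blocks $D_j=D(z_j)$. For row and column sets $\mathsf r,\mathsf c$ of equal size, the Schur complement formula gives
$$d_0\det D_{\mathsf{rc}}=\det\begin{bmatrix}zI-A&-Q&0\\0&z^{-1}I-A^*&-C_{\mathsf c}^*\\C_{\mathsf r}&0&(R+\sigma^2I)_{\mathsf{rc}}\end{bmatrix}\in\mathcal T_n.\tag{9}$$
For $1\le a\le m$, let $d_a$ be $d_0$ times the leading principal minor of $D(z)$ of order $a$. Each of $d_0,\dots,d_m$ is nonnegative on the circle and positive on the grid. By the Fejér–Riesz theorem, $d_a=|\chi_a|^2$ for a polynomial $\chi_a$ of degree at most $n$. Let $\Lambda$ be the set of zeros of $\chi_0\cdots\chi_m$, and let $d=d_0d_m$.

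**Definition 1.** Let $M\succeq0$, and let $\mathcal D\succ0$ be block diagonal. The pair $(M,\mathcal D)$ is *structured*, for a given orientation, if the following hold.

(a) Every $u$ in the range of $M-\mathcal D$ satisfies $du\in\mathcal T_{2n}$.

(b) There are triangular matrices $F^\circ_j$ with positive diagonals such that $F_j^\circ\mathcal D_jF_j^{\circ*}=I$, and row $a$ of $F^\circ$ is $q_a/\sqrt{d_{a-1}d_a}$ for some $q_a\in\mathcal T_n$.

(c) The singular values of each $F_j^\circ$ lie in $[2/B,B/(2m)]$.

**Proposition 1.** *The pair $(M_\sigma,D)$ is structured for the lower orientation, and $(\Omega_\sigma^{-1},D^{-1})$ is structured for the upper orientation.*

*Proof.* Consider (3) with $R+\sigma^2I$ in place of $R$, and let $\check w_j,\check v_j$ be the transforms of the noises. Multiplying (3) by $z_j^{-k}$ and summing gives
$$Y_j=H(z_j)\check w_j+\check v_j+z_jH(z_j)\xi,\qquad \xi=T^{-1/2}(x_0-e^{-\mathrm i\theta T}x_T).$$
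The vectors $H(z_j)\check w_j+\check v_j$ are independent and centered, with covariances $D_j$. Moreover,
$$\sqrt T\,\mathbb E[\check w_jx_T^*]=Q\sum_{k=0}^{T-1}z_j^{-k}(A^*)^{T-1-k}=Q(z_j^{-1}I-A^*)^{-1}\big(e^{-\mathrm i\theta T}I-(A^*)^{T}\big),$$
and the last factor does not depend on $j$. Hence the ranges of $M_\sigma-D$ and $\Omega_\sigma-D$ lie in the column space of the matrix $U$ with block rows
$$U_j=\begin{bmatrix}z_jH(z_j)&H(z_j)Q(z_j^{-1}I-A^*)^{-1}\end{bmatrix}.$$
Cramer's rule gives $d_0U\in\mathcal T_n$, which proves (a) for the first pair. For the second pair, use $\Omega_\sigma^{-1}-D^{-1}=-D^{-1}(\Omega_\sigma-D)\Omega_\sigma^{-1}$. By (9), $dD^{-1}U=(d_0\operatorname{adj}D)(d_0U)\in\mathcal T_{2n}$.

Let $D_j=\mathsf L_j\mathsf L_j^*$ be the Cholesky factorization. Take $F_j^\circ=\mathsf L_j^{-1}$ for the first pair and $F_j^\circ=\mathsf L_j^*$ for the second. In both cases, each nonzero entry of row $a$ is a signed minor of $D_j$, divided by the square root of the product of the leading principal minors of orders $a-1$ and $a$. So (b) follows from (9). Finally, (8) and the range of $\sigma^2$ give $\|D_j\|,\|D_j^{-1}\|\le(\kappa e^L)^{5n}$, which implies (c). ∎

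Denominators can be approximated in relative error on a small number of cells.

**Lemma 1.** *There is a partition $\mathcal P_\star$ with at most $s$ cells and the following property. For each cell $\mathcal I$, and each polynomial $\chi$ of degree at most $6n$ with all zeros in $\Lambda$, some real-valued $g\in\mathcal T_{K-3n}$ satisfies $\big|g|\chi|-1\big|\le\alpha/2$ on $\mathcal I$.*

*Proof.* For a node $\mathcal I$, let $c=z_{\min\mathcal I}$ and $r=2\pi(|\mathcal I|-1)/T$. All its grid points are within distance $r$ of $c$. Starting from the root, split a node whenever $|\lambda-c|<4r$ for some $\lambda\in\Lambda$.

Splits occur at no more than $\lceil\log_2T\rceil$ depths. At each such depth the nodes have sizes $h$ or $h+1$ for some $h\ge1$. Their points $c$ are separated by angles of at least $r'=2\pi h/T\ge r$. Two such points within $4r'$ of $\lambda$ are at angular distance at most $4\pi r'$. So each $\lambda$ causes at most $8\pi+1<27$ splits per depth. Since $|\Lambda|\le n(m+1)$, there are at most $s$ cells.

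On a singleton, take $g$ constant. On any other cell, let
$$f(z)=\prod_{\lambda}\Big(1-\frac{z-c}{\lambda-c}\Big)^{-1/2},$$
where $\lambda$ runs over the zeros of $\chi$ with multiplicity. On the disc $|z-c|\le2r$, this function is analytic, $|f|^2=|\chi(c)/\chi|$, and $2^{-3n}\le|f|\le2^{3n}$. Let $\tilde f$ be its Taylor polynomial of degree $K-3n$ at $c$. Cauchy's estimates give $|\tilde f/f-1|\le2^{9n-K}\le\alpha/6$ for $|z-c|\le r$. Take $g=|\tilde f|^2/|\chi(c)|$. ∎

**Definition 2.** A matrix $\hat M\succeq0$ is *$t$-accurate* for $M$ if, for every node $\mathcal I$ and all $m\times m$ sequences $F,F'\in\mathcal T_K$,
$$\big|\operatorname{tr}\big(\Pi_{\mathcal I}F(\hat M-M)F'^*\big)\big|\le\sqrt t\,\|\Pi_{\mathcal I}FM^{1/2}\|_{\rm F}\,\|\Pi_{\mathcal I}F'M^{1/2}\|.$$
By the Cauchy–Schwarz inequality, a sufficient condition is
$$\|M^{-1/2}\hat MM^{-1/2}-I\|_{\rm F}\le\sqrt t.\tag{10}$$

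For a structured pair, split $\mathcal D^{-1/2}(M-\mathcal D)\mathcal D^{-1/2}\succeq-I$ into its positive and negative parts. This gives
$$M=\mathcal D+\Xi_+-\Xi_-,\qquad \Xi_+\succeq0,\qquad0\preceq\Xi_-\preceq\mathcal D,\tag{11}$$
where the ranges of $\Xi_\pm$ lie in that of $M-\mathcal D$. No upper bound on $\Xi_+$ will be used.

**Proposition 2.** *Let $(M,\mathcal D)$ be structured, and let $\hat M$ be $t$-accurate for $M$, with $1/N\le t\le t_0$. Then every cell $\mathcal I\in\mathcal P_\star$ is contained in a node accepted by Algorithm 1, and*
$$\sum_{j\in\mathcal I\setminus\partial\mathcal I}\phi(\hat F_j\mathcal D_j\hat F_j^*)\le1120t,\qquad\operatorname{tr}(\Pi_{\mathcal I}\hat F\Xi_+\hat F^*)\le280t.\tag{12}$$
*In particular, $\frac12I\preceq\hat F_j\mathcal D_j\hat F_j^*\preceq2I$ at the interior indices of $\mathcal I$.*

*Proof.* Fix $\mathcal I\in\mathcal P_\star$ and a node $\mathcal J\subseteq\mathcal I$. Write $\Pi=\Pi_{\mathcal J}$ and $\pi_j=\pi_{\mathcal J,j}$. Let $\ell$ be the loss (4) on $\mathcal J$ with $M$ in place of $\hat M$, and let $\Phi(F)=\sum_j\pi_j\phi(F_j\mathcal D_jF_j^*)$. By (11), $\ell$ differs by a constant from
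$$\mathcal E(F)=\Phi(F)+\operatorname{tr}(\Pi F\Xi_+F^*)-\operatorname{tr}(\Pi F\Xi_-F^*)+1/N.$$

*The negative part.* Lemma 1 with $\chi=\chi_0^2\chi_m^2$ gives $g$ with $|gd-1|\le\alpha/2$ on $\mathcal I$. For $u$ in the range of $\Xi_-$ we have $gdFu\in\mathcal T_{2K}$, so $\Pi Fu=\Pi(1-gd)Fu$. Every vector $x$ satisfies
$$\|\Pi x\|^2\le\Big(\sum_j\sqrt{\pi_j}\,\|x_j\|\Big)^2\le T\sum_j\pi_j\|x_j\|^2.$$
Write $\Xi_-$ as a sum of terms $uu^*$. Using $\Xi_-\preceq\mathcal D$, and $\operatorname{tr}X\le2\phi(X)+2m$ for $m\times m$ matrices, we get
$$\operatorname{tr}(\Pi F\Xi_-F^*)\le\frac{\alpha^2T}4\sum_j\pi_j\operatorname{tr}(F_j\mathcal D_jF_j^*)\le\frac{\Phi(F)}2+\frac1N.$$
Therefore, for all $F\in\mathcal F_{\mathcal J}$,
$$\mathcal E(F)\ge\tfrac12\Phi(F)+\operatorname{tr}(\Pi F\Xi_+F^*)\ge0.\tag{13}$$

*A reference point.* Apply Lemma 1 on $\mathcal I$ to $\chi_0^2\chi_m^2\chi_{a-1}\chi_a$ to obtain $g_a$. Let $\bar F$ have rows $g_adq_a\in\mathcal T_K$. On $\mathcal I$, these are the rows of $F^\circ$ multiplied by real numbers within $\alpha/2$ of one. Hence $\bar F\in\mathcal F_{\mathcal I}$ and $\Phi(\bar F)\le\alpha^2mT\le1/N$.

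For $u$ in the range of $M-\mathcal D$, the entries $g_aq_a(du)$ of $\bar Fu$ lie in $\mathcal T_K$. Thus $\Pi\bar F\Xi_\pm=0$ exactly. It follows that $\mathcal E(\bar F)\le2t$ and $\|\Pi\bar FM^{1/2}\|\le2$.

*The estimation error.* For $F\in\mathcal F_{\mathcal J}$, put $\nu=\|\Pi(F-\bar F)M^{1/2}\|_{\rm F}^2$. The parallelogram identity, the concavity of the logarithm and (13) give
$$\mathcal E(F)+\mathcal E(\bar F)\ge2\mathcal E\big((F+\bar F)/2\big)+\nu/2\ge\nu/2.$$
Expand the quadratic part of the loss around $\bar F$. Accuracy yields
$$\big|(\hat\ell_{\mathcal J}-\ell)(F)-(\hat\ell_{\mathcal J}-\ell)(\bar F)\big|\le4\sqrt{t\nu}+\sqrt t\,\nu\le\nu/4+32t.$$
Combining the last two bounds,
$$\hat\ell_{\mathcal J}(F)-\hat\ell_{\mathcal J}(\bar F)\ge\tfrac12\mathcal E(F)-35t.\tag{14}$$

This holds for all $\mathcal J\subseteq\mathcal I$ with the same $\bar F$, so $\psi_{\mathcal I}(\bar F)\le35t$. Algorithm 1 therefore accepts $\mathcal I$ or one of its ancestors. In either case $\hat\ell_{\mathcal I}(\hat F)-\hat\ell_{\mathcal I}(\bar F)\le105t$. Both statements remain true if all minimizations have additive error $t$. Now (14) with $\mathcal J=\mathcal I$ gives $\mathcal E(\hat F)\le280t$. Interior indices have $\pi_j\ge1/2$ (Lemma 2 in the Appendix), so (13) implies (12). ∎

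We next consider the gains (7). By (2), $\gamma(J|S)$ is the expected divergence of the conditional law of $Z_J$ given $Z_S$ from the standard Gaussian law. It is nonnegative. It is also nondecreasing in $S$, because conditioning decreases covariances. Let $\rho(S)=\gamma(S^c|S)$, which is the KL error of replacing all coordinates outside $S$ by independent white noise. The chain rule gives
$$\rho(S)=\gamma(J|S)+\rho(S\cup J).\tag{15}$$

**Proposition 3.** *Suppose that $\tilde M_\sigma$ is $t_1$-accurate for $M_\sigma$, and that $\hat\Theta$ is $t_0$-accurate for $\Omega_\sigma^{-1}$. Let $\hat F,\hat W$ be as in step 2 of Algorithm 3. Then some set $S_\star$ of at most $s$ blocks satisfies $\rho(S_\star)\lesssim st_1$.*

*Proof.* Let $S_\star$ be the set of blocks in (6) for the partition $\mathcal P_\star$, and let $\Pi$ project onto the other blocks. The inverse of $\operatorname{Cov}(Z_{S_\star^c}|Z_{S_\star})$ is the compression of $\hat F^{-*}\Omega_\sigma^{-1}\hat F^{-1}$ to the range of $\Pi$. Since $\log\det X\le\operatorname{tr}(X-I)$,
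$$\rho(S_\star)\le\operatorname{tr}\big[\Pi(\hat FM_\sigma\hat F^*+\hat F^{-*}\Omega_\sigma^{-1}\hat F^{-1}-2I)\big].$$
Let $\Xi_+$ and $\Xi_+'$ be the positive parts in (11) for the two pairs of Proposition 1. With $X=\hat FD\hat F^*$, we obtain
$$\rho(S_\star)\le\operatorname{tr}[\Pi(X+X^{-1}-2I)]+\operatorname{tr}[\Pi\hat F\Xi_+\hat F^*]+\operatorname{tr}[\Pi\hat F^{-*}\Xi_+'\hat F^{-1}].$$

The matrix $X+X^{-1}-2I$ is block diagonal and positive semidefinite, and $\Pi$ annihilates the borders of the cells. So the first term is $\lesssim st_1$, by (1) and (12). Since $\Pi\preceq\sum_{\mathcal I\in\mathcal P_\star}\Pi_{\mathcal I}$, the second term is at most $280st_1$.

For the third term, let $u$ be in the range of $\Xi_+'$. On a cell $\mathcal I$, write $\hat Wu=q+r$, with $q\in\mathcal T_{2K}$ and $r=\Pi_{\mathcal I}\hat Wu$. On this cell $\hat W\in\mathcal T_K$, so $dr\in\mathcal T_{2K+2n}$. With $g$ as in the previous proof, $gdr\in\mathcal T_{3K}$. On $\mathcal I$ we have
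$$\hat F^{-*}u=\hat F^{-*}\hat W^{-1}(q+gdr)+\hat F^{-*}\hat W^{-1}(1-gd)r.$$
The first summand belongs to $\mathcal V_{\mathcal I}$, and so does the border part of the second. At interior indices, Proposition 2 gives
$$\|\hat F_j^{-*}\hat W_j^{-1}\|\le\|\hat F_j^{-*}D_j^{-1/2}\|\,\|D_j^{1/2}\hat W_j^{-1}\|\le2.$$
Hence $\|\Pi\hat F^{-*}u\|^2\le\alpha^2\sum_{\mathcal I\in\mathcal P_\star}\|\Pi_{\mathcal I}\hat Wu\|^2$. Write $\Xi_+'$ as a sum of terms $uu^*$ and apply (12). The third term is at most $280\alpha^2st_0\le st_1$. ∎

Because of the factor $\alpha^2$ in the last line, $\hat\Theta$ needs only constant accuracy. This keeps errors from accumulating over the rounds of Algorithm 3.

The blocks depend on the data, so we need a uniform concentration bound. Let $s'=s(1+2\lceil\log_2T\rceil)$. Let $\mathcal U$ be the set of $u\in\mathbb C^{mT}$ with the following property: for some partition with at most $s'$ cells, $u$ equals $q/h$ on the interior of each cell. Here $q\in\mathcal T_{4mK}$ is vector valued, $h\in\mathcal T_{4mK}$ is scalar and nonzero on that interior, and both may depend on the cell.

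**Proposition 4.** *There is a number $\epsilon$ with $\epsilon^2\lesssim sm^2KL^2/N$ such that, with probability at least $1-\delta/2$, the following hold for all $\sigma$ simultaneously.*

*(a) $\tilde M_\sigma$ is $t_1$-accurate for $M_\sigma$.*

*(b) For all $u\in\mathcal U$ and $c\in\mathbb C$, the function $f(Y)=c+u^*Y$ satisfies*
$$\big|\mathbb E_{\tilde P_\sigma}|f|^2-\mathbb E_{P_\sigma}|f|^2\big|\le\epsilon\,\mathbb E_{P_\sigma}|f|^2.$$

*Proof.* In both inequalities the left side does not depend on $\sigma$, and the right side is nondecreasing in $\sigma$. So take $\sigma=0$. For any matrix $X$, circularity gives
$$\operatorname{Var}(Y^*XY)=\|M_0^{1/2}XM_0^{1/2}\|_{\rm F}^2-|\bar Y^*X\bar Y|^2.\tag{16}$$

(a) For a fixed node, the matrices $X=F'^*\Pi_{\mathcal I}F$ span a space of dimension at most $m^4(2K+1)^2$. Apply Lemma 3 in the Appendix to the real and imaginary parts of $Y^*XY$. By (16), their standard deviations are at most $\|\Pi_{\mathcal I}FM_0^{1/2}\|_{\rm F}\|\Pi_{\mathcal I}F'M_0^{1/2}\|$. A union bound over fewer than $2T$ nodes proves (a) with probability at least $1-\delta/4$.

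(b) Write $Y=\bar Y+\Omega_0^{1/2}\zeta$ with $\zeta$ standard, and let $x=(1,\zeta)$. Then $f=a^*x$ with $a=(a_0,\Omega_0^{1/2}u)$, and $\mathbb E|f|^2=\|a\|^2$. Let $E$ be the sample average of $xx^*-I$. We must bound $|a^*Ea|$ over the unit vectors $a$ of this form.

There are at most $T^{s'}$ partitions. For each of them, $a$ is described by $v\lesssim s'm^2K$ real parameters: $a_0$, the coefficients of all $q$ and $h$, and the border values. The real coordinates of $a$ are rational functions of these parameters. They have degree at most $2T+1$ and the common positive denominator $\prod_j|h(z_j)|^2$, taken over interior indices.

Compare each coordinate with every multiple of $\eta=\delta/(N(mT)^2)$ in $[-1,1]$. Each comparison is the sign of a polynomial. By Lemma 4 in the Appendix, there are at most $e^{\mathcal O(vL)}$ outcomes over all partitions. Choose one unit vector for each outcome that occurs. This gives a net of radius $2\eta\sqrt{mT}$.

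By (16), $\operatorname{Var}|a^*x|^2\le1$. Lemma 3 and a union bound give $|a^*Ea|\lesssim\sqrt{vL/N}$ on the net, with probability at least $1-\delta/8$. Markov's inequality gives $\|E\|\le16mT/\delta$ with the same probability. Passing from the net to all $a$ then costs at most $64/N$. Since $s'\lesssim sL$, (b) follows. ∎

**Proposition 5.** *Under the hypotheses of Proposition 3 and the event of Proposition 4, the output of Algorithm 2 satisfies $\mathrm{KL}(P_\sigma\|\hat P_\sigma)\lesssim\Delta/N$.*

*Proof.* Let $\omega=st_1+mK\epsilon^2$. Then
$$s^2\omega\lesssim s^3(n^2m^4L^2+m^3K^2L^2)/N\lesssim\Delta/N.\tag{17}$$
By the choice of $c_2$, we may take $s^2\omega$ smaller than any given universal constant.

*Uniformity.* Take any $2s$ or fewer blocks. Refine $\mathcal P_\star$ by splitting their nodes and all ancestors of those nodes. The resulting partition has at most $s'$ cells, and $\hat F,\hat W\in\mathcal T_K$ on each cell. By (5) and (6), a vector $v$ in the span of the chosen blocks satisfies $\hat F^*v=\hat F^*q_1+\hat W^{-1}q_2$ on the interior of each cell. Taking $h=\det\hat W$ shows that $\hat F^*v\in\mathcal U$. Thus Proposition 4(b) applies to every affine function of the coordinates of $Z$ in these blocks.

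*Comparison of gains.* Let $S,J$ be sets examined by the algorithm. Let $x$ consist of the constant $1$ and a centered, whitened version of $Z_S$. Write
$$Z_J=\Psi x+\Gamma^{1/2}e,$$
where $e$ is standard and independent of $x$ under $P_\sigma$. Then
$$\gamma(J|S)=\|\Psi\|_{\rm F}^2+\phi(\Gamma).\tag{18}$$
Write $\tilde{\mathbb E}$ for expectation under $\tilde P_\sigma$. Under this law, the second moment matrix of $(x,e)$ is within $\epsilon$ of $I$ in spectral norm. Its Schur complements have the same property. So the regression coefficient $\tilde\Psi$ and the residual covariance $\tilde\Gamma$ under $\tilde P_\sigma$ satisfy
$$\|\Gamma^{-1/2}(\tilde\Psi-\Psi)\|=\|\tilde{\mathbb E}[ex^*]\tilde{\mathbb E}[xx^*]^{-1}\|\le2\epsilon,\qquad\|\Gamma^{-1/2}\tilde\Gamma\Gamma^{-1/2}-I\|\le\epsilon.$$
Both matrices have at most $120mK$ rows, so their squared Frobenius norms are $\lesssim\omega$. Also, $\tilde\gamma(J|S)=\operatorname{tr}(\tilde\Psi\tilde{\mathbb E}[xx^*]\tilde\Psi^*)+\phi(\tilde\Gamma)$.

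If either gain is at most one, the spectra of both $\Gamma$ and $\tilde\Gamma$ lie in $[1/20,8]$. Then (1) and the triangle inequality give
$$\min\{\gamma,\tilde\gamma\}\le1\quad\Longrightarrow\quad\gamma\lesssim\tilde\gamma+\omega\ \text{ and }\ \tilde\gamma\lesssim\gamma+\omega.\tag{19}$$

*Progress.* We claim that the final set $\hat S$ satisfies $\rho(\hat S)\lesssim s^2\omega$. If $\hat S\supseteq S_\star$, this follows from (15) and Proposition 3. Otherwise, since there were $s$ steps, some step added to the current set $S$ a set $J$ disjoint from $S_\star$. For that step,
$$\gamma(J|S)\le\gamma(J|S\cup S_\star)\le\rho(S\cup S_\star)\le\rho(S_\star)\lesssim\omega.$$
The set $J$ maximized the empirical gain. Two applications of (19) therefore give $\gamma(J'|S)\lesssim\omega$ for every set $J'$ of one or two new blocks.

Now apply the identity (18) to $S_\star\setminus S$. Each block row of its matrix $\Psi$, and each block of its matrix $\Gamma$, occurs in the corresponding matrix for some such $J'$. By (1), $\|\Psi\|_{\rm F}^2+\|\Gamma-I\|_{\rm F}^2\lesssim s^2\omega$. This is small, so (1) also gives $\gamma(S_\star\setminus S|S)\lesssim s^2\omega$. By (15),
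$$\rho(\hat S)\le\rho(S)=\gamma(S_\star\setminus S|S)+\rho(S\cup S_\star)\lesssim s^2\omega.$$

*The final fit.* By the chain rule, $\mathrm{KL}(P_\sigma\|\hat P_\sigma)$ equals $\rho(\hat S)$ plus the divergence between the laws of $Z_{\hat S}$ under $P_\sigma$ and $\tilde P_\sigma$. Center and whiten $Z_{\hat S}$ under the first law. Under the second law, its mean then has norm at most $\epsilon$, and its covariance is within $2\epsilon$ of $I$. Its dimension is at most $120smK$. By (1) and (2), the divergence is $\lesssim smK\epsilon^2\le s\omega$. The result follows from (17). ∎

**Theorem 1** (Bound on the error of the output law). *There are universal constants $c_2,c_3$ with the following property. Consider any system (3) satisfying Assumption 1, and suppose that $N\ge c_2n^5m^7L^7$, where $L=\log(8nmTN/\delta)$. With probability at least $1-\delta$, Algorithm 3 returns a Gaussian law $\hat P$ with*
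$$\mathrm{KL}(P\|\hat P)\le c_3\,\frac{n^5m^7L^7}{N}.$$
*On the same event, it uses a number of real operations (arithmetic, comparisons and elementary functions) that is polynomial in $n,m,T,N,\log(1/\delta)$ and $\log\kappa$.*

*Proof.* Work on the events of (8) and Proposition 4. Let $E_\sigma=\Omega_\sigma^{1/2}\hat\Theta\Omega_\sigma^{1/2}-I$. Suppose that $(1-\alpha)\Omega_\sigma\preceq\Omega_{\sigma'}\preceq\Omega_\sigma$. These matrices commute. With $V=\Omega_{\sigma'}^{1/2}\Omega_\sigma^{-1/2}$, we have $E_{\sigma'}=VE_\sigma V+V^2-I$, and hence
$$\|E_{\sigma'}\|_{\rm F}\le\|E_\sigma\|_{\rm F}+\alpha\sqrt{mT}\le\|E_\sigma\|_{\rm F}+1/N.\tag{20}$$

We show by induction that $\|E_\sigma\|_{\rm F}\le\sqrt{t_0}$ whenever step 2 begins. In the first round, $E_\sigma=\Omega_0/\sigma^2$ has Frobenius norm at most $1/N$. Suppose that the bound holds in some round. By (10), $\hat\Theta$ is $t_0$-accurate for $\Omega_\sigma^{-1}$, so Proposition 5 gives $\mathrm{KL}(P_\sigma\|\hat P_\sigma)\lesssim\Delta/N$. By (1) and (2), the updated $\hat\Theta$ has $\|E_\sigma\|_{\rm F}^2\lesssim\Delta/N$. For $c_2$ large, (20) gives the bound in the next round.

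In the last round $\sigma^2\le\alpha/\kappa$, so (20) applies with $\sigma'=0$. The mean term in (2) is the same for $P_0$ and $P_\sigma$. Thus $\mathrm{KL}(P_0\|\hat P_\sigma)\lesssim\Delta/N$. The map in step 5 sends $P_0$ to $P$ and cannot increase the divergence.

It remains to count operations. There are $\mathcal O(\alpha^{-1}\log(\kappa/\alpha))$ rounds. Algorithm 2 uses only linear algebra, and evaluates $\mathcal O(sT^2)$ gains. Algorithm 1 solves $\mathcal O(T)$ convex programs in $\mathcal O(m^2K)$ variables, to additive accuracy $t\ge1/N$. In orthonormal coordinates on its real linear span, $\mathcal F_{\mathcal I}$ contains the ball of radius $1/2$ around the identity sequence, and lies in a ball of radius $B\sqrt T$.

The induction gives $\|\hat\Theta\|\le2\kappa$. Markov's inequality gives $\operatorname{tr}\tilde M_0\le8mT\kappa^2/\delta$ with probability at least $1-\delta/4$. So the logarithm of the range of each objective is polynomially bounded, and the ellipsoid method [23] solves each program in polynomially many operations. The failure probabilities sum to at most $\delta$. ∎

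**Interpretation of Theorem 1.**

*The effect of trajectory length:* By Pinsker's inequality, total variation error $\varepsilon$ over the whole horizon is achieved with $\mathcal O\big(n^5m^7\varepsilon^{-2}\log^7(2nmT/(\varepsilon\delta))\big)$ trajectories. Thus $T$ can be exponential in a power of $N$.

*The effect of the system:* Unstable modes make some eigenvalues of $\Sigma$ exponentially large in $T$. Others can be exponentially small, as for a moving average $y_k=e_k-2e_{k-1}$ started from rest. A small KL error requires locating the corresponding directions to exponential precision. The matrix $\hat F$ does this for the large eigenvalues, and $\hat W$ for the small ones. Neither costs additional samples.

We now turn to prediction. Under $P$, the conditional mean and covariance of $y_k$ given $y_0,\dots,y_{k-1}$ are the prediction $C\hat x_k$ and the innovation covariance $\bar R_k$ of the time-varying Kalman filter. Let $\hat y_k$ be the conditional mean under $\hat P$.

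For $0<p<T$, split the trajectory into the past $Y_-=(y_0,\dots,y_{p-1})$ and the future $Y_+=(y_p,\dots,y_{T-1})$. Let $G_p$ be the coefficient of $Y_-$ in $\mathbb E[Y_+|Y_-]$, which is the matrix estimated in [4]. Let $\hat G_p$ be its counterpart under $\hat P$. Both $\hat y_k$ and $\hat G_p$ are computed from $\hat P$ by linear algebra.

**Corollary 1** (Bound on prediction errors). *On the event of Theorem 1, with expectation over a new trajectory,*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\bar R_k^{-1/2}(\hat y_k-C\hat x_k)\|^2\lesssim\frac{\Delta}{NT}.$$
*Moreover, for all $p$ simultaneously,*
$$\big\|\operatorname{Cov}(Y_+|Y_-)^{-1/2}(\hat G_p-G_p)\operatorname{Cov}(Y_-)^{1/2}\big\|_{\rm F}^2\lesssim\frac\Delta N.\tag{21}$$

*Proof.* Expand $\mathrm{KL}(P\|\hat P)$ by the chain rule over time, and apply the real version of (2) to each conditional law. For $c_2$ large the total is at most $1/2$, so each $\phi$ term is at most one. Each conditional covariance under $\hat P$ is therefore within a constant factor of $\bar R_k$, and the mean terms give the first bound. The same argument with the two groups $Y_-,Y_+$ gives (21). ∎

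**Remark 1.** For $\mu=0$ and $N>mp+1$, the least squares estimator of [4] has expected error $m^2p(T-p)/(N-mp-1)$ in the sense of (21), by the formula for the mean of an inverse Wishart matrix. For $p=T/2$, Corollary 1 replaces the factor $T^2$ by a power of a logarithm, at the price of a worse dependence on $n$ and $m$. It also covers unstable systems with $\mu\ne0$.

Next, let the trajectories have deterministic lengths $T=T_1\ge\dots\ge T_N\ge1$. Let $N_k$ be the number of them that contain time $k$.

**Corollary 2** (Unequal lengths). *Under Assumption 1, there are predictors $\hat y_k$, computable in polynomial time in the sense of Theorem 1, such that with probability at least $1-\delta$,*
$$\sum_{k:\,N_k\ge c_4\Delta}N_k\,\mathbb E\|\bar R_k^{-1/2}(\hat y_k-C\hat x_k)\|^2\lesssim\Delta L,$$
*where $c_4$ is a universal constant.*

*Proof.* For each $l$ with $c_4\Delta/2\le2^l\le N$, run Algorithm 3 on the $2^l$ longest trajectories, truncated to length $T_{2^l}$, with failure probability $\delta/N$. Truncation preserves Assumption 1, and the logarithmic factor of each run is at most $2L$. So Corollary 1 applies to each run if $c_4$ is large. Use run $l$ at the times with $2^l\le N_k<2^{l+1}$, which satisfy $k<T_{2^l}$. Each of the $\mathcal O(L)$ runs contributes $\mathcal O(\Delta)$ to the sum. ∎

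Finally, a standard packing argument shows that the horizon cannot be removed from Theorem 1.

**Theorem 2** (Lower bound). *Let $m=1$, $n\ge2$ and $T\ge2000n$. For every estimator $\hat P$ based on $N$ trajectories, there is a system (3) with $R=1$ for which, with probability at least $1/2$,*
$$\mathrm{KL}(P\|\hat P)\gtrsim\min\Big\{1,\frac{n\log(T/n)}N\Big\}.$$

*Proof.* Let $q=\lfloor n/2\rfloor$ and $h=\lfloor(T-1)/(2q)\rfloor\ge1024$. Form $q$ disjoint groups of $h$ frequencies $2\pi j/T$, with $0<j<T/2$. A *word* selects one frequency from each group. At most $2^qh^{q/2}$ words lie within Hamming distance $q/2$ of a given word. So there is a set of at least $(h/4)^{q/2}$ words at pairwise distance at least $q/2$.

For each of these words, let $A$ consist of the $q$ planar rotations by the selected frequencies. Take $C=[1\ 0\ \cdots\ 1\ 0]$, $Q=0$, $R=1$, $\mu=0$ and $\Sigma_0=(2\beta/T)I$, where
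$$\beta^2=\min\{1,\log(h/4)/(4N)\}.$$
Then $\Sigma$ is diagonal in the real Fourier basis. Its eigenvalues are $1+\beta$ in the $2q$ selected directions, and $1$ elsewhere. The divergence from $\mathcal N(0,I)$ is $q(\beta-\log(1+\beta))\le q\beta^2/2$. By Fano's inequality, every test for the word has average error probability at least
$$1-\frac{Nq\beta^2/2+\log2}{(q/2)\log(h/4)}\ge\frac12.$$

Two of these laws have different variances in at least $2q$ directions. Their Hellinger affinity is thus at most $(1-\beta^2/(2+\beta)^2)^{q/2}\le e^{-q\beta^2/18}$. Apply the testing bound to the word whose law is closest to $\hat P$ in Hellinger distance. For some word, the squared Hellinger error of $\hat P$ is then $\gtrsim\min\{1,q\beta^2\}$ with probability at least $1/2$. The KL divergence dominates the squared Hellinger distance, and $\log(h/4)\gtrsim\log(T/n)$. ∎

## VI. Conclusion and future work

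The output law of every nondegenerate linear Gaussian system can be learned, with polynomially many real operations, from a number of trajectories that is polynomial in the dimensions and polylogarithmic in the horizon. Stability, observability, controllability and the convergence of the Kalman filter play no role in this sample bound. The gap between Theorems 1 and 2 in the dimensions and in the power of the logarithm remains open. It would also be useful to allow non-Gaussian noise and to analyze a finite precision implementation.

## Appendix

### A. Auxiliary results

The first lemma uses an averaging argument for shift-invariant spaces, as in [14, Proposition 2.2].

**Lemma 2.** *If $j$ is an interior index of a node $\mathcal I$, then $\pi_{\mathcal I,j}\ge1/2$.*

*Proof.* We have $1-\pi_{\mathcal I,j}=\max|q(z_j)|^2/\sum_{i\in\mathcal I}|q(z_i)|^2$, where the maximum is over nonzero $q\in\mathcal T_{2K}$. Each of the $8K+2$ windows of $8K+2$ consecutive indices containing $j$ lies in $\mathcal I$. Replacing $\mathcal I$ by such a window can only increase the ratio. The space $\mathcal T_{2K}$ is invariant under rotations of the circle. So the resulting maxima are the diagonal entries of a single projection of rank $4K+1$, and their average is $1/2$. ∎

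**Lemma 3.** *Let $\mathcal H$ be a real vector space, of dimension at most $v$, of real polynomials of degree at most two in a Gaussian vector. Let $\tilde{\mathbb E}$ be the average over $N'\ge v+u$ independent samples, where $u\ge1$. With probability at least $1-e^{-u}$,*
$$|\tilde{\mathbb E}f-\mathbb Ef|\lesssim\sqrt{\operatorname{Var}(f)\,(v+u)/N'}\qquad\text{for all }f\in\mathcal H.$$

*Proof.* Gaussian hypercontractivity [24] gives $\|f-\mathbb Ef\|_{L^r}\le(r-1)\sqrt{\operatorname{Var}f}$ for $r\ge2$. So $f-\mathbb Ef$ has subexponential norm $\lesssim\sqrt{\operatorname{Var}f}$. The unit sphere of $\{f-\mathbb Ef:f\in\mathcal H\}$ in $L^2$ has a $1/2$-net with at most $5^v$ points. Apply Bernstein's inequality [25] and a union bound on this net. The norm of the linear functional $\tilde{\mathbb E}$ is at most twice its largest absolute value on the net. ∎

**Lemma 4** (Warren [26]; see [27] for patterns that include zeros). *A family of $k$ real polynomials of degree at most $r\ge1$ in $v$ variables takes at most $(8ekr)^v$ sign patterns in $\{-1,0,1\}^k$.*
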